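\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\jet}[1]{\langle #1\rangle}

\title{The Time Scales on which Weak Maximality Implies Transversality\\
for a Class of Concave Autonomous Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study infinite horizon variational problems whose Lagrangian is autonomous, $C^1$, concave, strictly concave in the velocity and superlinearly coercive, with a unique optimal steady state at the origin. We prove that the transversality condition holds for all weakly maximal paths of all such problems if and only if the time scale consists of blocks of bounded length, with gaps tending to zero inside the blocks and to infinity between them. When the graininess tends to zero, we also find the exact criterion for $C^3$ Lagrangians satisfying the strengthened Legendre condition. For these, transversality holds in every dimension on $\{k/\ln k\}$, although it fails in both continuous and discrete time.
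\end{abstract}

\section{Introduction}

Ever since Ramsey \cite{Ramsey}, growth theory without discounting has had to compare paths whose total utility does not converge. Two criteria are standard: overtaking optimality \cite{Gale} and weak maximality \cite{Brock}. Brock introduced the second for autonomous concave models with a unique optimal steady state, where it has a solution although the first may have none. Malinowska, Martins and Torres \cite{MMT} carried weak maximality over to an arbitrary unbounded time scale $\T$. They obtained the Euler--Lagrange equation and a transversality condition which, for a Lagrangian $L(u,v)$, reads
\begin{equation}\label{TC}
\liminf_{t\to+\infty}\ \partial_vL\bigl(x^\sigma(t),x^\Delta(t)\bigr)\cdot x(t)=0 .
\end{equation}
Their theorem, like its extensions \cite{DT,MT}, assumes the uniformity of certain limits that depend on the unknown optimal path. As they observe, this cannot be checked in advance. We ask whether the time scale can do the work of those hypotheses. \emph{On which time scales is \eqref{TC} automatically true for problems of Brock's type?}

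We answer this for $C^1$ concave Lagrangians that are strictly concave in $v$ and superlinearly coercive, with the state measured from the unique optimal steady state. Condition \eqref{TC} holds for the whole class exactly when $\T$ consists of blocks of bounded length, with inner gaps tending to zero and separating gaps tending to infinity. On the same time scales, and on no others, all weakly maximal paths converge to the steady state. They are also exactly the time scales on which all weakly maximal paths are overtaking optimal (Theorem~\ref{thm:main}). For the subclass of $C^3$ Lagrangians with $\partial_v^2L<0$ the answer changes. If the graininess $\mu$ tends to zero, then \eqref{TC} holds for this subclass in all dimensions if and only if
\[
\sum_{t\le s<t+t^\varepsilon}\mu(s)^2\longrightarrow+\infty\qquad\text{for every }\varepsilon>0
\]
(Theorem~\ref{thm:reg}).

The closest earlier results fix the time scale and restrict the problem. Brock and Haurie \cite{BH} proved existence and convergence theorems in continuous time. Leizarowitz \cite{Leiz} obtained overtaking optimal paths when a linear differential equation determined by the integrand has no nontrivial periodic solution. General transversality conditions in discrete or continuous time can be found in \cite{Kami,Khlopin,Michel}. We know of no earlier classification of the time scales for any of these properties.

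Several of our tools are borrowed. The preliminary Theorem~\ref{thm:ex} adapts the value loss and averaging arguments of \cite{Brock,BH}, and the linear equation satisfied by paths without loss is that of \cite{Leiz}. The damping of rotations by $\sum\mu^2$ is familiar from the proximal point algorithm \cite{BL}. Our counterexamples are in the spirit of the convex interpolation counterexamples of Bolte and Pauwels \cite{BP}, although the constructions differ.

\section{Preliminaries}

We use the notation and basic calculus of \cite{BP1,BP2}. Throughout, $\T$ is a closed subset of $\R$ with $\min\T=a$ and $\sup\T=+\infty$, with forward jump $\sigma$ and graininess $\mu(t)=\sigma(t)-t$. For $x\in C^1_{rd}$ we put $\jet{x}=(x^\sigma,x^\Delta)$. We identify $\CC^k$ with $\R^{2k}$ and write a dot for the real scalar product. The supremum norm of a function and the operator norm of a matrix are denoted by $\|\cdot\|$. The positive constants $c,C$ may change from line to line.

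The integral $\int_s^t$ is the Lebesgue integral over $[s,t[\,\cap\T$ for the $\Delta$-measure, which is the image of Lebesgue measure under $\tau\mapsto\max\{t\in\T:t\le\tau\}$. Two rd-continuous functions that agree almost everywhere agree everywhere.

A \emph{variation} is a function $\eta\in C^1_{rd}$ that vanishes at $a$ and for all large $t$. We use the Dubois-Reymond lemma (cf.\ \cite{Bohner}) in the following form. If $f,q$ are locally integrable and $\int_a^{+\infty}(f\cdot\eta^\sigma+q\cdot\eta^\Delta)\Delta t=0$ for all variations, then $q(t)-\int_a^tf\,\Delta\tau$ is constant almost everywhere. Indeed, by Fubini's theorem this function annihilates every rd-continuous function with bounded support and zero integral.

If $J$ is a matrix and $I-\mu J$ is invertible on $[s,t[$, the solutions of $y^\Delta=Jy^\sigma+f$ satisfy
\begin{equation}\label{voc}
y(t)=\Phi(t,s)y(s)+\int_s^t\Phi(t,\tau)f(\tau)\Delta\tau ,
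\end{equation}
where $\Phi(\cdot,s)$ solves $Y^\Delta=JY^\sigma$, $Y(s)=I$. We also need the method of continuity.

\begin{theorem}[{\cite[Theorem 5.2]{GT}}]\label{thm:cont}
Let $P_0,P_1$ be bounded linear operators from a Banach space to a normed space. Suppose that $\|y\|\le C\|(1-\theta)P_0y+\theta P_1y\|$ for all $y$ and all $\theta\in[0,1]$. Then $P_1$ is onto if and only if $P_0$ is onto.
\end{theorem}

Finally, we fix $\varphi\in C^\infty(\R)$ with $\varphi=0$ on $]-\infty,0]$, $\varphi''>0$ on $]0,+\infty[$ and $\varphi'\le1$.

\section{Main results}

Consider the problem
\begin{equation}\label{P}
\int_a^{+\infty}L\bigl(x^\sigma(t),x^\Delta(t)\bigr)\Delta t\longrightarrow\max,
\qquad x\in C^1_{rd}(\T,\R^n),\quad x(a)=x_a .
\end{equation}

\begin{definition}
We call \eqref{P} a \emph{Brock problem} if
\begin{itemize}
\item[(H1)] $L\in C^1(\R^{2n},\R)$ is concave, and $L(u,\cdot)$ is strictly concave for every $u$;
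\item[(H2)] $L(\xi)/|\xi|\to-\infty$ as $|\xi|\to\infty$;
\item[(H3)] $u=0$ is the unique maximizer of $L(\cdot,0)$.
\end{itemize}
It is \emph{regular} if, in addition, $L\in C^3$ and $\partial_v^2L$ is everywhere negative definite.
\end{definition}

\begin{definition}
A path is \emph{admissible} if it satisfies the constraints in \eqref{P}. Let $U_T(x)=\int_a^TL\jet{x}\Delta t$. An admissible $x$ is \emph{weakly maximal} if $\liminf_{T\to+\infty}(U_T(y)-U_T(x))\le0$ for every admissible $y$. It is \emph{overtaking optimal} if the same holds with $\limsup$.
\end{definition}

All problems below are Brock problems. Put $\bar p=\partial_vL(0,0)$ and define the \emph{loss} by
\[
\delta(u,v)=L(0,0)+\bar p\cdot v-L(u,v),\qquad
D_T(x)=\int_a^T\delta\jet{x}\Delta t,\qquad D(x)=\lim_{T\to+\infty}D_T(x).
\]
The function $\delta$ is convex, nonnegative and superlinear, and $\delta(u,0)=0$ only for $u=0$. The set $Z=\{\delta=0\}$ is compact and convex, and $\nabla\delta=0$ on $Z$. For admissible $x,y$,
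\begin{equation}\label{UD}
U_T(y)-U_T(x)=\bar p\cdot\bigl(y(T)-x(T)\bigr)-D_T(y)+D_T(x).
\end{equation}
Along a path we write $p=\partial_vL\jet{x}$ and $q=\bar p-p=\partial_v\delta\jet{x}$. The Euler--Lagrange equation becomes
\begin{equation}\label{EL}
q^\Delta=\partial_u\delta\jet{x}.
\end{equation}

\begin{lemma}\label{lem:good}
Let $x$ be admissible. For every $K>0$ there is $R$ such that $|x(t)|\le R+D_t(x)/K$ for all $t$. If $D(x)<\infty$, then $x$ is bounded and $(T-a)^{-1}\int_a^Tx^\sigma\Delta t\to0$.
\end{lemma}

\begin{proof}
Choose $R>|x_a|$ such that $\delta(u,v)\ge K|v|$ whenever $|u|\ge R$. If $|x(t)|>R$, let $s$ be the last point before $t$ with $|x(s)|\le R$. Then $|x^\sigma|\ge R$ on $[s,t[$, so $|x(t)-x(s)|\le D_t(x)/K$.

Let $D(x)<\infty$. The mean of $\jet{x}$ over $[a,T[$ is bounded as $T\to+\infty$, and its second component tends to $0$. By Jensen's inequality, its limit points lie in $Z$. Hence they equal $(0,0)$.
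\end{proof}

\begin{lemma}\label{lem:ext}
Let $x$ solve \eqref{EL}, with $D(x)<\infty$, and put $g=\nabla\delta\jet{x}\cdot\jet{x}$. Then $g\ge\delta\jet{x}$,
\begin{equation}\label{G}
G(t):=\int_t^{+\infty}g\,\Delta\tau=-q(t)\cdot x(t),
\end{equation}
$q(t)\to0$, and $\jet{x}$ is bounded. If $L\in C^2$, then $G(t)=O(1/t)$.
\end{lemma}

\begin{proof}
Convexity and $\delta(0)=0$ give $g\ge\delta\jet{x}$. The product rule gives $(q\cdot x)^\Delta=g$, so $q\cdot x$ is nondecreasing. There are $t_j\to+\infty$ with $\delta\jet{x}(t_j)\to0$. Then $\jet{x}(t_j)$ approaches $Z$, so $q(t_j)\to0$. Since $x$ is bounded, \eqref{G} follows.

Let $m(r)=\max_{|\xi|=r}\delta(\xi)$, so that $m(r)=o(r)$ as $r\to0$. By convexity, $\delta(\xi)\ge\nabla\delta\jet{x}\cdot\xi-g$ for all $\xi$. Hence
\begin{equation}\label{grad}
|q|,\ |q^\Delta|\ \le\ |\nabla\delta\jet{x}|\le\frac{m(r)+g}{r}\qquad(r>0).
\end{equation}
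Average the inequality $|q(t)|\le|q(s)|+\int_t^s|q^\Delta|\Delta\tau$ over $s\in[t,t+1[\,\cap\T$, a set of $\Delta$-measure at least $1$. We get $|q(t)|\le2(m(r)+G(t))/r$ for every $r>0$, and so $q(t)\to0$. Now $\delta\jet{x}\le\delta(x^\sigma,0)+q\cdot x^\Delta$ and superlinearity show that $x^\Delta$ is bounded.

If $L\in C^2$, choose $C\ge\|q\|$ with $m(r)\le Cr^2$ for $r\le1$. Taking $r=|q|/(2C)$ in \eqref{grad} where $q\neq0$, we get $|q|^2\le4Cg$. Thus $g\ge cG^2$ by \eqref{G}. Either $G$ eventually vanishes, or $(1/G)^\Delta=g/(GG^\sigma)\ge c$ everywhere. In both cases $G(t)=O(1/t)$.
\end{proof}

The first theorem shows that our question is never vacuous, and it provides a test for weak maximality.

\begin{theorem}\label{thm:ex}
On every $\T$, every Brock problem has a weakly maximal path. For an admissible $x$ the following are equivalent:
\begin{itemize}
\item[(a)] $x$ is weakly maximal;
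\item[(b)] $x$ solves \eqref{EL} and $(p(t)-\bar p)\cdot x(t)\to0$;
\item[(c)] $x$ minimizes $D$ among admissible paths.
\end{itemize}
For such a path, $D(x)<\infty$ and
\begin{equation}\label{half}
\liminf_{t\to+\infty}p(t)\cdot x(t)=\liminf_{t\to+\infty}\bar p\cdot x(t)\le0 .
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{TC} depends on the choice of origin. If the optimal steady state were $\bar x\ne0$, the constant path $\bar x$ would give the value $\partial_vL(\bar x,0)\cdot\bar x$ on every time scale. The normalization in (H3) removes this trivial obstruction.
\end{remark}

\begin{proof}
Admissible paths that vanish for large $t$ exist and have finite loss. If $D(x)<\infty=D(y)$, then $U_T(y)-U_T(x)\to-\infty$, by \eqref{UD} and Lemma~\ref{lem:good} with $K>|\bar p|$.

(a)$\Rightarrow$(b). By the preceding observation, $D(x)<\infty$. Comparing $x$ with $x+s\eta$, where $\eta$ is a variation, and using the Dubois-Reymond lemma, we get \eqref{EL}. Now apply \eqref{G}.

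(b)$\Rightarrow$(c). Since $\delta\jet{x}\le(q\cdot x)^\Delta$, we have $D(x)<\infty$. If $D(y)<\infty$, then convexity, \eqref{EL} and Lemmas~\ref{lem:good} and \ref{lem:ext} give
\[
D_T(y)-D_T(x)\ge\int_a^T\nabla\delta\jet{x}\cdot\jet{y-x}\Delta t=q(T)\cdot\bigl(y(T)-x(T)\bigr)\longrightarrow0 .
\]

(c)$\Rightarrow$(a). Only competitors $y$ of finite loss matter. For these, the mean of $\bar p\cdot(y-x)^\sigma$ tends to $0$, so $\liminf\bar p\cdot(y-x)\le0$. Now use \eqref{UD}. The same averaging argument, with (b), proves \eqref{half}.

\emph{Existence.} We first minimize $D$ over all paths $x(t)=x_a+\int_a^tv\,\Delta\tau$ with $v$ locally integrable, writing $\jet{x}=(x^\sigma,v)$. By superlinearity and the Dunford--Pettis theorem, there is a minimizing sequence whose velocities converge weakly in $L^1$ on every bounded interval. The paths then converge pointwise and locally boundedly. Since $\delta$ is convex and nonnegative, the limit $x$ is a minimizer.

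Let $y$ be admissible and vanish for large $t$. As $\theta\downarrow0$, the quotients $(\delta\jet{x+\theta(y-x)}-\delta\jet{x})/\theta$ decrease to $\nabla\delta\jet{x}\cdot\jet{y-x}$. For $\theta\le1$ they are integrable, with nonnegative integrals. By monotone convergence, the same is true of the limit. The inequality
\[
|\nabla\delta\jet{x}|\le\max_{|\xi|=1}\delta(\jet{y}+\xi)-\nabla\delta\jet{x}\cdot\jet{y-x}
\]
shows that $\nabla\delta\jet{x}$ is locally integrable. Replacing $y$ by $y+s\eta$, with $s\in\R$ arbitrary, we find $\int_a^{+\infty}\nabla\delta\jet{x}\cdot\jet{\eta}\Delta t=0$ for every variation $\eta$. Hence $\partial_v\delta(x^\sigma,v)$ agrees almost everywhere with a continuous function. By (H1) and (H2), the map $(u,v)\mapsto(u,\partial_v\delta(u,v))$ is a homeomorphism of $\R^{2n}$. Thus $v$ has an rd-continuous representative, and $x$ is admissible.
\end{proof}

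\begin{lemma}\label{lem:over}
A weakly maximal path that tends to $0$, or is overtaking optimal, satisfies \eqref{TC}.
\end{lemma}

\begin{proof}
The first case follows from \eqref{half}. Let $x$ be overtaking optimal, and put $y=\chi x$, where $\chi(t)=e^{-\gamma(t-a)}$ and $\gamma>0$. Then $|\chi^\Delta|\le\gamma$, $\int_a^{+\infty}|\chi^\Delta|\Delta t=1$, and $\jet{y}=\chi^\sigma\jet{x}+(0,\chi^\Delta x)$. By convexity, $\delta(\chi^\sigma\jet{x})\le\delta\jet{x}$ and
\[
\delta\jet{y}\le\delta\jet{x}+\|x\|\,|\chi^\Delta|\,|\nabla\delta\jet{y}| .
\]
Fix $\varepsilon>0$. On a closed ball about $0$ containing the range of $\jet{x}$ we have $|\nabla\delta|\le\varepsilon+C_\varepsilon\delta$, by compactness. By uniform continuity, $|\nabla\delta\jet{y}|\le2\varepsilon+C_\varepsilon\delta\jet{x}$ for small $\gamma$. Hence $D(y)-D(x)\le\|x\|(2\varepsilon+\gamma C_\varepsilon D(x))$, which can be made arbitrarily small. Since $y\to0$, overtaking optimality and \eqref{UD} give $\liminf\bar p\cdot x\ge D(x)-D(y)$. With \eqref{half}, this proves \eqref{TC}.
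\end{proof}

We now come to the time scales that answer our question.

\begin{definition}
The time scale $\T$ is \emph{dispersed} if it is the union of nonempty compact \emph{blocks} $I_1,I_2,\dots$, with $a_j=\min I_j$ and $b_j=\max I_j<a_{j+1}$, such that
\[
\sup_j(b_j-a_j)<\infty,\qquad
\sup\{\mu(t):t\in I_j,\ t<b_j\}\to0,\qquad
a_{j+1}-b_j\to+\infty .
\]
Here the supremum of the empty set is $0$.
\end{definition}

\begin{lemma}\label{lem:mode}
If $\T$ is not dispersed, there are $\lambda\in\CC\setminus\{0\}$ and a bounded $y\in C^1_{rd}(\T,\CC)$ such that $y^\Delta-\lambda y^\sigma\to0$ but $y\not\to0$.
\end{lemma}

\begin{proof}
We assume that no such pair exists and show that $\T$ is dispersed. For $s\in\T$, let $X_s$ be the Banach space of functions $y\in C^1_{rd}(\T,\CC)$ that vanish on $[a,s]$ and have finite norm $\|y\|+\|y^\Delta\|$. Let $E_s$ be the space of bounded rd-continuous functions that vanish on $[a,s[$. Define $P_\lambda:X_s\to E_s$ by $P_\lambda y=y^\Delta-\lambda y^\sigma$.

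\emph{Step 1. For each compact $\Lambda\subset\CC\setminus\{0\}$ there are $s_0$ and $C$ such that}
\begin{equation}\label{apriori}
\|y\|\le C\|P_\lambda y\|\qquad(\lambda\in\Lambda,\ s\ge s_0,\ y\in X_s).
\end{equation}
Otherwise compactness gives $\lambda\in\Lambda$, $s_j\to+\infty$ and $y_j\in X_{s_j}$ with $\|y_j\|=1$ and $\|P_\lambda y_j\|\to0$. Note that $P_\lambda(\chi y)=\chi^\sigma P_\lambda y+\chi^\Delta y$. Multiply $y_j$ by $e^{-\gamma_j(t-a)}$, with $\gamma_j>0$ sufficiently small. Then $1/2\le\|y_j\|\le1$, still $\|P_\lambda y_j\|\to0$, and both $y_j$ and $P_\lambda y_j$ vanish at infinity. Pass to a subsequence with $s_j$ increasing, $\|P_\lambda y_j\|\le2^{-j}$, and $|y_j|\le8^{-j}$ on $[s_{j+1},+\infty[$. The locally finite sum $y=\sum_{j\ge1}y_j$ satisfies $|y-y_j|\le1/7$ on $[s_j,s_{j+1}]$. So $y$ is bounded, $y\not\to0$ and $P_\lambda y\to0$, contrary to our assumption.

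\emph{Step 2. Surjectivity.} Let $e$ solve $e^\Delta=e$, $e(a)=1$. Then $e>0$ and $(ey)^\Delta=eP_{-1}y$. For $f\in E_s$, the function $y(t)=e(t)^{-1}\int_a^tef\,\Delta\tau$ satisfies $P_{-1}y=f$ and $\|y\|\le\|f\|$. Thus $P_{-1}$ is onto. Fix $h>0$, and let $\Lambda$ be the polygonal line from $-1$ through $i$ to $1/h$. Estimate \eqref{apriori} also bounds $\|y^\Delta\|$ by a multiple of $\|P_\lambda y\|$. By Theorem~\ref{thm:cont}, applied twice, $P_{1/h}:X_s\to E_s$ is onto for all $s\ge s_0$.

\emph{Step 3. Two test functions.} Let $s\ge s_0$ be right-scattered. The indicator $f$ of $[s,+\infty[$ belongs to $E_s$. Solving $P_{1/h}y=f$ and evaluating at $s$, we get $(1/\mu(s)-1/h)\,y^\sigma(s)=1$. By \eqref{apriori}, $|1/\mu(s)-1/h|\ge1/C$. As $h$ was arbitrary, $\mu(t)$ has no limit point in $]0,+\infty[$ as $t\to+\infty$.

Now take $h=1$. Let $s_0\le s<t$ be points of $\T$ with $\mu\le1/2$ on $[s,t[$. Solve $P_1y=f$, where $f(\tau)=\min\{1,\max\{\tau-s,0\}\}$. On $[s,t[$ we have $y^\Delta=(y+f)/(1-\mu)$, with $y(s)=0$. Hence $y\ge0$ and $y^\Delta\ge f$ there, and $t-s-3/2\le y(t)\le C$.

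Cut $\T$ at all gaps longer than $1/2$. By the last estimate, the pieces have bounded length. Since $\mu$ has no limit point in $]0,+\infty[$, the gaps inside the pieces tend to $0$ and those between them tend to $+\infty$.
\end{proof}

The function $y$ of Lemma~\ref{lem:mode} solves an autonomous equation only approximately. To make it exactly optimal for an autonomous problem, we add a coordinate that serves as a clock. Let $B(u,v)=u^4+v^2$ on $\R^2$. Let $z$ be a weakly maximal path for $L=-B$ with $z(a)=1$, and put $r=-z^\Delta$. Equation \eqref{EL} reads
\begin{equation}\label{clock}
r^\Delta=-2(z^\sigma)^3 .
\end{equation}

\begin{lemma}\label{lem:clock}
The functions $z$ and $r$ are continuous, positive and strictly decreasing, and they tend to $0$. If $\mu(t)\to0$, then $z(t)\ge c/t$ and $r(t)\ge c/t^2$ for large $t$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ext}, $r\to0$ and $r(t)z(t)=\int_t^{+\infty}(2(z^\sigma)^4+r^2)\Delta\tau\ge0$. So $z(t_0)=0$ would imply $r(t_0)=0$. But $z$ solves the regressive linear equation $z^{\Delta\Delta}=\kappa z^\sigma$, where $\kappa=2(z^\sigma)^2$, and uniqueness would give $z\equiv0$. Nor can $z(s)>0>z^\sigma(s)$ occur: then $r^\sigma(s)>r(s)>0$, so $rz<0$ at $\sigma(s)$. Thus $z>0$. By \eqref{clock}, $r$ decreases strictly to $0$. Hence $z$ decreases strictly, and its limit is $0$ because its loss is finite.

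The product rule gives $(r^2)^\Delta\ge-4r(z^\sigma)^3\ge(z^4)^\Delta$. Since $r^2-z^4\to0$, we get $r\le z^2$. Where $\mu\le1/2$, it follows that $z^\sigma\ge z/2$ and $(1/z)^\Delta=r/(zz^\sigma)\le2$. If $\mu\to0$, this gives $z(t)\ge c/t$ for large $t$. Then $r(t)=2\int_t^{+\infty}(z^\sigma)^3\Delta\tau\ge c/t^2$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $J$ be an invertible complex $k\times k$ matrix, and let $y\in C^1_{rd}(\T,\CC^k)$. Suppose that $y$ and $w=y^\Delta-Jy^\sigma$ are bounded and that $y\not\to0$. Let $F:\R\times\R\times\CC^k\to[0,+\infty[$ be a convex $C^1$ function that vanishes exactly at the origin, is strictly convex in the pair of its last two arguments, and satisfies
\begin{equation}\label{contact}
\nabla F\bigl(\jet{z}(t),w(t)\bigr)=\bigl(\nabla B\jet{z}(t),0\bigr)\qquad(t\in\T).
\end{equation}
Write $u=(u_0,u_1)$ and $v=(v_0,v_1)$ for points of $\R\times\CC^k$. Then, for suitable $\bar p$ and $R$,
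\[
L(u,v)=\bar p\cdot v-F(u_0,v_0,v_1-Ju_1)-\varphi(|u|^2+|v|^2-R^2)
\]
defines a Brock problem for which $x=(z,y)$ is weakly maximal and violates \eqref{TC}.
\end{lemma}

\begin{proof}
Hypothesis (H1) is clear, (H2) is ensured by the last term, and (H3) follows from the invertibility of $J$. Take $x_a=x(a)$ and $R>\|\jet{x}\|$. By \eqref{contact}, $q=(-2r,0)$ and $\partial_u\delta\jet{x}=(4(z^\sigma)^3,0)$. Thus \eqref{EL} holds and $q\cdot x=-2rz\to0$. By Theorem~\ref{thm:ex}, $x$ is weakly maximal for every $\bar p$. Choose for $-\bar p$ a nonzero limit point of $x$ at infinity. Then $\liminf p\cdot x\le-|\bar p|^2<0$.
\end{proof}

\begin{theorem}\label{thm:main}
The following are equivalent:
\begin{enumerate}
\item $\T$ is dispersed;
\item every weakly maximal path of every Brock problem on $\T$ tends to $0$;
\item every weakly maximal path of every Brock problem on $\T$ is overtaking optimal;
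\item every weakly maximal path of every Brock problem on $\T$ satisfies \eqref{TC}.
\end{enumerate}
If $\T$ is not dispersed, then 2, 3 and 4 fail for a single path of a problem with $n=3$ and $L\in C^\infty$.
\end{theorem}

\begin{proof}
\emph{1 implies 2 and 3.} By (H1), the convex set $Z$ has at most one point over each $u$, and it contains the origin. So $Z\subset\{v=Au\}$ for some matrix $A$. By compactness and superlinearity, for each $\varepsilon>0$ there is $C_\varepsilon$ with
\[
|v-Au|\le\varepsilon+C_\varepsilon\delta(u,v)\qquad\text{on }\R^{2n}.
\]
Let $x$ be any admissible path of finite loss. It is bounded. Since $\mu(b_j)\to+\infty$, both $x^\Delta(b_j)$ and $\delta\jet{x}(b_j)$ tend to $0$. By (H3), $x(a_{j+1})=x^\sigma(b_j)\to0$.

Let $\ell=\sup(b_j-a_j)$. For $t\in I_j$ we have $|x(t)|\le m(t)$, where
\[
m(t)=|x(a_j)|+\varepsilon\ell+C_\varepsilon\int_{a_j}^{b_j}\delta\jet{x}\Delta\tau+\|A\|\int_{a_j}^t|x^\sigma|\Delta\tau .
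\]
On $[a_j,b_j[$ we have $m^\Delta\le\|A\|(m+\mu m^\Delta)$, and hence $m^\Delta\le2\|A\|m$ if $j$ is large. Gronwall's inequality gives $\limsup_j\max_{I_j}|x|\le\varepsilon\ell e^{2\|A\|\ell}$. So every path of finite loss tends to $0$, which proves 2.

If $x$ is weakly maximal and $D(y)<\infty$, then \eqref{UD} now gives $U_T(y)-U_T(x)\to D(x)-D(y)\le0$. If $D(y)=\infty$, the limit is $-\infty$. This proves 3.

By Lemma~\ref{lem:over}, each of 2 and 3 implies 4, path by path. It remains to violate \eqref{TC} when $\T$ is not dispersed. Take $\lambda$ and $y$ from Lemma~\ref{lem:mode} and put $w=y^\Delta-\lambda y^\sigma$. We construct a $C^\infty$ function $F$ for Lemma~\ref{lem:embed}, with $k=1$ and $J=\lambda$.

\emph{A compact graph.} Let $\Gamma\subset\R^2\times\CC$ be the closure of $\{(\jet{z}(t),w(t)):t\in\T\}$. It is compact. Since $w$ is rd-continuous and tends to $0$, the closure adds only the origin and the points $(z(t),z^\Delta(t),w(t-))$, for $t$ left-dense and right-scattered. Now $z^\Delta$ is injective and never zero, and $z(t)\ne z^\sigma(t)$ at right-scattered points. So $\Gamma$ has at most one point over each $\zeta\in\R^2$.

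\emph{Definition of $F$.} Let $\ell_1,\ell_2,\dots$ be the real affine functions on $\R^2\times\CC$ that have rational coefficients and satisfy $\ell_j(\zeta,w)<B(\zeta)$ on $\Gamma$. Put
\[
F(\zeta,w)=B(\zeta)+\sum_jc_j\,\varphi\bigl(\ell_j(\zeta,w)-B(\zeta)\bigr).
\]
Here the $c_j>0$ are so small that $\sum c_j\le1/2$ and the series converges locally uniformly with all derivatives. Each function $B+\varphi(\ell_j-B)$ is convex, since its Hessian is
\[
(1-\varphi')\nabla^2B+\varphi''\,\nabla(\ell_j-B)\otimes\nabla(\ell_j-B).
\]
Hence $F-B/2$ is convex. All terms of the series vanish on $\Gamma$ together with their gradients. This gives \eqref{contact} and $F(0)=0$. Clearly $F\ge0$.

\emph{Strict convexity.} Since $B$ is strictly convex on $\R^2$, it suffices to show that $F$ is not affine on any segment $\{\zeta_0\}\times[w_1,w_2]$ with $w_1\ne w_2$. We may assume $(\zeta_0,w_1)\notin\Gamma$. Choose a real affine function $f(w)$ with $f(w_1)>0$ and $f(w_1)\ne f(w_2)$, which is negative at the point of $\Gamma$ over $\zeta_0$, if there is one. Put
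\[
\ell_*(\zeta,w)=B(\zeta_0)+\nabla B(\zeta_0)\cdot(\zeta-\zeta_0)+\gamma f(w).
\]
The compact set $\Gamma\cap\{f\ge0\}$ has no point over $\zeta_0$. Therefore $\ell_*<B$ on $\Gamma$ for small $\gamma>0$. Also $\ell_*(\zeta_0,w_1)>B(\zeta_0)$ and $\ell_*(\zeta_0,w_1)\ne\ell_*(\zeta_0,w_2)$. These three conditions are open, so some $\ell_j$ satisfies them. On our segment the $j$th term of the series is not affine, and all the terms are convex. Thus $F$ is strictly convex. In particular it vanishes only at the origin, and Lemma~\ref{lem:embed} applies.
\end{proof}

We turn to regular problems on time scales with $\mu(t)\to0$. Such a time scale is never dispersed. Its gaps do, however, damp oscillations, by an amount measured by
\[
M(s,t)=\sum_{\tau\in\T,\ s\le\tau<t}\mu(\tau)^2\qquad(s,t\in\R).
\]
Let $e_1,\dots,e_k$ be the standard basis of $\CC^k$, and define $N$ by $Ne_1=0$ and $Ne_l=e_{l-1}$ for $l>1$.

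\begin{lemma}\label{lem:prop}
Let $J=i\omega I+N$ with $\omega\in\R$, and suppose that $\mu\le1$ and $\mu\|J\|\le1/2$ on $[s,t[$. Then $\Phi(t,s)=e^{S}e^{(t-s)J}$, where $\|S\|\le\|J\|^2M(s,t)$. Moreover, with $C$ depending only on $J$,
\[
\|\Phi(t,s)\|\le C(1+t-s)^{k-1}e^{-\omega^2M(s,t)/4}.
\]
\end{lemma}

\begin{proof}
We have $\Phi(t,s)=\exp\int_s^t\sum_{m\ge1}\mu(\tau)^{m-1}J^m/m\ \Delta\tau$. Indeed, all these matrices commute, so the right-hand side is multiplied by $(I-\mu J)^{-1}$ across a gap and satisfies $Y^\Delta=JY$ at right-dense points. The first assertion follows, with
\[
S=\sum_{s\le\tau<t}\ \sum_{m\ge2}\frac{(\mu(\tau)J)^m}{m}.
\]
The matrix $S+(t-s)J$ is the sum of a scalar matrix and a nilpotent one. The scalar has real part $-\frac12\sum_\tau\ln(1+\omega^2\mu(\tau)^2)\le-\omega^2M(s,t)/4$. The nilpotent part has norm at most $C(t-s)$, because $M(s,t)\le t-s$. This proves the estimate.
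\end{proof}

For $\varepsilon>0$, consider the condition
\begin{equation}\tag{$W_\varepsilon$}
M(t,t+t^\varepsilon)\longrightarrow+\infty\qquad\text{as }t\to+\infty,\ t\in\R .
\end{equation}

\begin{theorem}\label{thm:reg}
Suppose that $\mu(t)\to0$ as $t\to+\infty$.
\begin{enumerate}
\item If $(W_\varepsilon)$ holds for some $0<\varepsilon<1/(2n-1)$, then every weakly maximal path of every regular Brock problem in dimension $n$ tends to $0$ and satisfies \eqref{TC}.
\item If $(W_\varepsilon)$ fails for some $0<\varepsilon\le1$, then some regular Brock problem in dimension $2\lceil12/\varepsilon\rceil+3$ has a weakly maximal path that violates \eqref{TC}.
\end{enumerate}
Hence \eqref{TC} is necessary for weak maximality in all regular Brock problems on $\T$ if and only if $(W_\varepsilon)$ holds for every $\varepsilon>0$.
\end{theorem}

\begin{proof}[Proof of 1]
Let $x$ be weakly maximal. By Lemma~\ref{lem:ext}, $\jet{x}$ stays in a closed ball about the origin.

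\emph{Step 1. An approximate linear equation.} Let $Q$ be the quadratic term of the Taylor expansion of $\delta$ at $0$. For $\xi$ in the ball and $0<\theta\le1$, Taylor's formula and convexity give
\[
\theta^2Q(\xi)-C\theta^3\le\delta(\theta\xi)\le\theta\delta(\xi).
\]
So $Q(\xi)\le\delta(\xi)/\theta+C\theta$. Since $\delta$ is bounded on the ball, optimizing in $\theta$ gives $Q(\xi)^2\le C\delta(\xi)$. The form $Q$ is nonnegative and $Q(0,\cdot)$ is positive definite. Completing the square, we find a real matrix $A$ with $Q(u,v)\ge c|v-Au|^2$. Put $w=x^\Delta-Ax^\sigma$. By Lemma~\ref{lem:ext},
\begin{equation}\label{w4}
\int_t^{+\infty}|w|^4\Delta\tau\le CG(t)=O(1/t).
\end{equation}

\emph{Step 2. Oscillating components.} Use complex coordinates in which $A$ is in Jordan form. Let $y$ be the component of $x$ belonging to a block $i\omega I+N$ of size $k$, with $\omega\in\R\setminus\{0\}$. As $A$ is real, $k\le n/2$. Fix $\gamma$ with $\varepsilon<\gamma<1/(2n-1)$. For large $t\in\T$, let $s$ be the first point of $\T$ in $[t-t^\gamma,t]$. Splitting $[s,t[$ into intervals of length $t^\varepsilon$ and using $(W_\varepsilon)$, we get $M(s,t)\ge t^{\gamma-\varepsilon}/2$. By \eqref{voc}, Lemma~\ref{lem:prop}, H\"older's inequality and \eqref{w4},
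\[
|y(t)|\le Ct^{\gamma(k-1)}\Bigl(e^{-\omega^2t^{\gamma-\varepsilon}/8}+t^{3\gamma/4}\,t^{-1/4}\Bigr).
\]
This tends to $0$, because $\gamma(4k-1)\le\gamma(2n-1)<1$.

\emph{Step 3. The other components.} Let $t_j\to+\infty$ in $\T$ with $x(t_j)\to\bar u$. Extend $x$ affinely across the gaps. The extension is bounded and Lipschitz, so a subsequence of $x(t_j+\cdot)$ converges locally uniformly on $\R$ to a bounded function $X$. Since $\mu\to0$, estimate \eqref{w4} gives $X'=AX$.

The components of $X$ for eigenvalues off the imaginary axis vanish, as they are bounded on all of $\R$. Those for nonzero imaginary eigenvalues vanish by Step 2. The rest are bounded polynomials. Hence $X\equiv\bar u$. It follows that the mean of $\jet{x}$ over $[t_j,t_j+1[\,\cap\T$ tends to $(\bar u,0)$. Jensen's inequality gives $\delta(\bar u,0)=0$, so $\bar u=0$. Thus $x\to0$, and Lemma~\ref{lem:over} gives \eqref{TC}.
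\end{proof}

\begin{proof}[Proof of 2]
There are real $t_j\to+\infty$, with $t_{j+1}>2t_j$, such that $M(t_j,t_j+t_j^\varepsilon)$ is bounded. Put $k=\lceil12/\varepsilon\rceil+1$ and $J=iI+N$. In each window $[t_j,t_j+t_j^\varepsilon]$ we shall create an excursion of size one from $k+1$ very small impulses. Below, $j$ is large and all constants are independent of $j$.

\emph{Step 1. The impulses.} Put $h=t_j^\varepsilon/(k+2)$ and $s_m=t_j+mh$ for $1\le m\le k+1$. Let $s_m^-$ be the last point of $\T$ not exceeding $s_m$, and $s_m^+$ the first point of $\T$ not less than $s_m+1$. Extend the clock $z$ affinely across the gaps. By Lemma~\ref{lem:clock}, on the window $z\ge c/t_j$ and the slope of $z$ is at most $-c/t_j^2$. So there are smooth functions $\beta_m:\R\to[0,1]$, supported in $]z(s_m+1),z(s_m)[$ and equal to $1$ on $[z(s_m+\frac23),z(s_m+\frac13)]$, with
\begin{equation}\label{bump}
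|\beta_m^{(l)}|\le Ct_j^{2l}\qquad(0\le l\le3).
\end{equation}
The function $\beta_m(z^\sigma)$ vanishes outside $[s_m^-,s_m^+[$. For $\alpha\in\CC^{k+1}$ put $f_j=\sum_m\alpha_m\beta_me_k$, and solve
\[
y_j^\Delta=Jy_j^\sigma+f_j(z^\sigma),\qquad y_j(a)=0 .
\]
This is possible because $I-\mu J$ is always invertible. The linear map $\alpha\mapsto y_j(s_{k+1}^+)\in\CC^k$ has a nontrivial kernel. Fix $\alpha\ne0$ in it. Then $y_j$ vanishes outside the window.

\emph{Step 2. The impulses are small.} Let $Y$ be the last coordinate of $y_j$, and let $\phi$ be the transition function of the scalar equation $Y^\Delta=iY^\sigma$. Then $|\phi(t,s)|\le1$ for $t\ge s$, and by \eqref{voc},
\[
Y(s_m^+)=\phi(s_m^+,s_m^-)Y(s_m^-)+\alpha_m\int_{s_m^-}^{s_m^+}\phi(s_m^+,\tau)\beta_m(z^\sigma(\tau))\Delta\tau .
\]
Since $\mu\to0$, we have $s_m^+-s_m^-\to1$. By Lemma~\ref{lem:prop}, $\phi(s_m^+,\tau)=e^{i(s_m^+-\tau)}+o(1)$ uniformly in the integral. As $\cos1>1/2$, its real part is at least $1/2$. Also $\beta_m(z^\sigma)=1$ on a set of $\Delta$-measure at least $1/4$. Hence
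\begin{equation}\label{alpha}
|\alpha_m|\le8\bigl(|Y(s_m^-)|+|Y(s_m^+)|\bigr).
\end{equation}
In particular $y_j\not\equiv0$, and we scale $\alpha$ so that $\|y_j\|=1$.

For $m\le k$ there is no forcing on $[s_m^+,s_{m+1}^-[$. Since $M$ is bounded on the window, Lemma~\ref{lem:prop} gives
\[
\bigl|e^{(t-s_m^+)N}y_j(s_m^+)\bigr|=|e^{-S}y_j(t)|\le C\qquad(t\in[s_m^+,s_{m+1}^-]\cap\T).
\]
The first coordinate of the vector on the left is a polynomial in $t$ of degree at most $k-1$. Its coefficient of $t^{k-1}$ is $Y(s_m^+)/(k-1)!$. The interval contains $k$ points of $\T$ at mutual distances at least $h/(2k)$. Lagrange interpolation at these points gives
\[
|Y(s_{m+1}^-)|\le|Y(s_m^+)|\le Ch^{1-k}\le Ct_j^{-12}.
\]
Also $Y(s_1^-)=Y(s_{k+1}^+)=0$. By \eqref{alpha}, $|\alpha_m|\le Ct_j^{-12}$ for all $m$.

Put $y=\sum_{j\ge j_0}y_j$ and $f=\sum_{j\ge j_0}f_j$. In each sum the supports are disjoint. Thus $y$ is bounded, $y\not\to0$, and $y^\Delta-Jy^\sigma=f(z^\sigma)$. On the support of $f_j$ we have $u\ge c/t_j$. So \eqref{bump} gives, with $C$ independent of $j_0$,
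\begin{equation}\label{flat}
|f^{(l)}(u)|\le Cu^6\qquad(u>0,\ 0\le l\le3).
\end{equation}

\emph{Step 3. The Lagrangian.} Let $\psi$ be a smooth real function on $\CC^k$, equal to $1$ for $|w|\le1/2$ and to $0$ for $|w|\ge1$. Define $H(u,w)=0$ for $u\le0$, and
\[
H(u,w)=\bigl(|f(u)|^2-2w\cdot f(u)\bigr)\,\psi(w/u)\qquad(u>0).
\]
This function vanishes unless $|w|\le u\le z(t_{j_0})$. By \eqref{flat}, its derivatives of order $l\le3$ are bounded by $Cu^{6-l}$ for $u>0$. Hence $H\in C^3$ and $\|\nabla^2H\|\le Cu^4$. The Hessian of $(u^4+|w|^2)/2$ is at least $\min\{6u^2,1\}\,I$. So, for large $j_0$, the function $(u^4+|w|^2)/2+H$ is convex. It vanishes at the origin with its gradient, and is therefore nonnegative. Put
\[
F(u,v,w)=u^4+v^2+|w|^2+H(u,w).
\]
Then $F$ is convex, nonnegative and $C^3$, it vanishes only at the origin, and its Hessian in $(v,w)$ is at least $I$.

For large $j_0$ we also have $|f(u)|<u/2$ for all $u>0$. Thus $F=B(u,v)+|w-f(u)|^2$ near every point $(\jet{z}(t),f(z^\sigma(t)))$, which proves \eqref{contact}. Lemma~\ref{lem:embed} now gives a regular Brock problem in dimension $2k+1$ with a weakly maximal path that violates \eqref{TC}.
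\end{proof}

\section{Illustrative examples}

\begin{ex}\label{ex:classical}
In discrete and in continuous time, \eqref{TC} fails because of the classical cycles without loss (cf.\ \cite{Brock,Leiz}). On $\T=\mathbb{N}_0$ take
\[
L(u,v)=v-(v-2u)^2-\varphi(u^2-1),\qquad x(t)=(-1)^t .
\]
On $\T=[0,+\infty[$ take, with $u,v\in\CC$,
\[
L(u,v)=\operatorname{Re}v-|v-iu|^2-\varphi(|u|^2-1),\qquad x(t)=e^{it}.
\]
Both problems are regular. In both, $D(x)=0$, so $x$ is weakly maximal, while $\liminf p\cdot x=-1$.
\end{ex}

\begin{ex}
Every time scale with $\mu(t)\to+\infty$ is dispersed. This includes the quantum time scales $\{\varrho^k:k\in\mathbb{N}_0\}$ with $\varrho>1$. On them, every Brock problem has an overtaking optimal path, and \eqref{TC} is necessary with no further hypothesis. The property is not monotone under inclusion. Among
\[
\{k^2:k\in\mathbb{N}\}\ \subset\ \bigcup_{k\in\mathbb{N}}\{k^2,k^2+1\}\ \subset\ \bigcup_{k\in\mathbb{N}}[k^2,k^2+1],
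\]
the first and third time scales are dispersed, and the second is not.
\end{ex}

\begin{ex}
Let $\T=\{k/\ln k:k\ge3\}$. Then $\mu(t)\sim1/\ln t$, so $(W_\varepsilon)$ holds for every $\varepsilon>0$. By Theorem~\ref{thm:reg}, all weakly maximal paths of all regular Brock problems tend to $0$ and satisfy \eqref{TC}. Since $\T$ is not dispersed, Theorem~\ref{thm:main} shows that the condition $\partial_v^2L<0$ cannot be dropped, even for $L\in C^\infty$.
\end{ex}

\begin{ex}\label{ex:power}
Let $\T=\{k^\alpha:k\in\mathbb{N}\}$ with $\alpha>0$. For $\alpha>1$ it is dispersed. For $\alpha<1$ we have $\mu(t)\sim\alpha t^{1-1/\alpha}$, so for $\varepsilon\le1$ condition $(W_\varepsilon)$ means $\varepsilon>1/\alpha-1$. Therefore, in a fixed dimension $n$, condition \eqref{TC} is necessary in all regular Brock problems whenever
\[
\alpha>1-\frac1{2n},\qquad\alpha\ne1 .
\]
For $\alpha=1$ it fails in every dimension: add coordinates with loss $u^2+v^2$ to Example~\ref{ex:classical}. So ordinary discrete time is an isolated exception in this family. On the other hand, for each fixed $\alpha<1$ the condition fails in sufficiently high dimension.
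\end{ex}

\section{Conclusion and future work}

For Brock problems, the unverifiable hypotheses behind the transversality condition of \cite{MMT} can be removed exactly on the dispersed time scales. These are also the time scales on which the criteria of Brock and Gale select the same paths in every such problem. For regular problems and graininess tending to zero, the exact requirement is that the squared gaps have divergent sums over all windows of polynomial length.

We have not classified the time scales for regular problems when the graininess does not tend to zero. Nor do we claim that the dimensions in Theorems~\ref{thm:main} and \ref{thm:reg} are optimal. In particular, the least dimension in which a regular problem on $\{k^\alpha\}$ can violate \eqref{TC} is finite for each $\alpha<1$ and tends to infinity as $\alpha\uparrow1$, by Example~\ref{ex:power}. Its exact value remains to be found.

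\end{document}
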